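# Linear-$Q$ MDPs Can Be Explored in $H$ Rounds: A Dimension-Free Price of Delay without a Simulator

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner with delayed feedback must wait before each new stage of exploration, so delay is cheap only if exploration can be done in parallel. We prove that it can in Linear-$Q$ MDPs, where every policy's $Q$-function is linear in $n$ known features. We assume nothing else about the transitions and use no simulator. With horizon $H$, just $H$ rounds of data collection and $\mathrm{poly}(n,H)/\varepsilon^2$ episodes suffice to cover the states where the action matters and to find an $\varepsilon$-optimal policy. For adversarial costs with bandit feedback, $K$ episodes and total delay $D$, we obtain a Policy Optimization algorithm with expected regret $\tilde O(H^{3/2}\sqrt D+n^2H^6K^{2/3})$. The number of rounds and the delay term are both independent of the dimension and optimal up to logarithmic factors.

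## 1 Introduction

In recommendation, robotics and distributed training, many episodes start before the outcome of the first is known. These applications also require function approximation. A basic question is therefore whether the cost of waiting grows with the size of the representation.

Lancewicki, Rosenberg and Sotnikov (2023) gave the first regret bound for delayed feedback with function approximation. In Linear-$Q$ MDPs, their Delay-Adapted Policy Optimization (DAPO) has regret $\tilde O(H^2D^{3/4}+n^{5/4}H^3K^{3/4})$. Its delay term is dimension-free, but it explores through a simulator, which answers immediately and may be called $(KAH)^{O(H)}$ times. They asked for better rates and for an algorithm without a simulator.

It is not clear that a dimension-free delay term should survive this change. Linear-$Q$ transitions are linear only on an unknown part of the state space. The online algorithm of Weisz et al. (2023) locates that part one direction at a time, and under delay each such stage requires another wait.

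**Our Contributions.** We show that the dimension need not affect the waiting time.

1. *Exploration.* In $H$ rounds we construct a policy cover and, for stochastic costs, a near-optimal policy (Theorem 3.1). A constant delay $d$ thus adds only $Hd$ episodes to the sample complexity.
2. *Adversarial costs.* Without a simulator, and with trajectories delayed as well as costs, we obtain expected regret $\tilde O(H^{3/2}\sqrt D+n^2H^6K^{2/3})$ (Theorem 4.1).
3. *Optimality.* The delay term is tight already for $n=4$ (Theorem 4.2). This determines the minimax regret when delay dominates.

Our main idea is to avoid identifying the linear part of the state space. We estimate every policy's expected features by regression, although these estimates can be badly wrong. We then keep the policies whose estimates pass a norm test. Every policy that passes is evaluated correctly on all relevant costs, and enough policies pass to reach all relevant states.

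The result has two limitations. Exploration uses exhaustive search, so it is statistically but not computationally efficient. Also, we do not claim that the $K^{2/3}$ term is optimal, and its polynomial factor is larger than DAPO's.

### 1.1 Additional Related Work

Delayed adversarial tabular MDPs were studied by Lancewicki et al. (2022), Jin et al. (2022) and van der Hoeven et al. (2023). Without delay, $\sqrt K$ regret is known for Linear-$Q$ with a simulator (Dai et al., 2023). It is known without a simulator for the smaller class of linear MDPs (e.g., Liu et al., 2026).

For stochastic costs, Weisz et al. (2023) and Mhammedi (2024) learn Linear-$Q$ MDPs in a number of stages that grows with $n$. Lemma 2.2 restates the main structural insight of Weisz et al. Tkachuk et al. (2024) use that insight offline, assuming good coverage.

Dimension-free round complexity was known for tabular MDPs (Zhang et al., 2022) and linear MDPs (Huang et al., 2022; Zhang et al., 2025). We follow these works in exploring step by step and truncating poorly covered states, and our lower bound adapts their combination lock. In a different, discounted query model, Johnson et al. (2024) show that the number of batches must grow with the dimension.

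We also borrow covers built from spanners (Mhammedi et al., 2023), outlier removal (Dunagan and Vempala, 2004), policy improvement from exploratory roll-ins (Kakade and Langford, 2002), and truncated importance weights (Ionides, 2008).

## 2 Preliminaries

The MDP has a countable state space $\mathcal S$, $A\ge2$ actions, horizon $H$, a fixed initial state and unknown transitions. Policies are Markov and may be randomized. For a bounded cost function $c$, let $Q_h^\pi(s,a;c)$ be the expected cost from step $h$, and let $V^\pi(c)$ be the expected cost of an episode. The value difference lemma states that

$$V^\pi(c)-V^{\pi'}(c)=\sum_h\mathbb E_{\pi'}\big\langle\pi_h(\cdot|s_h)-\pi'_h(\cdot|s_h),\,Q_h^\pi(s_h,\cdot\,;c)\big\rangle.\tag{1}$$

The same identity holds for $Q_j^\pi-Q_j^{\pi'}$, conditioning on $(s_j,a_j)$ and summing over $h>j$.

An oblivious adversary fixes cost functions $c^k$ with values in $[0,1]$ and delays $d^k$, for $k\le K$. In episode $k$ the learner commits to a policy, which it may draw at random. The trajectory and the costs along it are revealed at the end of episode $k+d^k$. The regret $R_K$ is the sum of the values of the played policies, minus $\sum_kV^{\pi^*}(c^k)$ for the best fixed policy $\pi^*$.

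**Assumption 2.1 (Linear-$Q$).** There are known bounded features $\phi_h(s,a)\in\mathbb R^n$ such that $Q_h^\pi(\cdot,\cdot;c^k)$ is linear in $\phi_h$ for every $k$, $h$ and $\pi$.

Call a state $s$ *linear at step $h$* if $\Pr_\pi[s_h=s\mid s_j,a_j]$ is linear in $\phi_j(s_j,a_j)$ for every $j<h$ and every $\pi$. Let $\mathcal X_h$ be the set of these states. The learner does not know it.

**Lemma 2.2.**

(i) Suppose the $Q$-functions of $c$ are linear at all steps $j<h$, for all policies. Then $Q_h^\pi(s,\cdot\,;c)$ is constant for every $\pi$ and every $s\notin\mathcal X_h$.

(ii) Let $f$ be bounded and vanish outside $\mathcal X_h$. Viewed as a cost charged at step $h$, it has linear $Q$-functions at all steps $j<h$.

*Proof.* (i) Suppose $Q_h^\pi(s,a;c)\ne Q_h^\pi(s,a';c)$, and fix $\pi'$. Take two policies that follow $\pi'$ before step $h$ and $\pi$ from then on, except that at $(h,s)$ one plays $a$ and the other $a'$. The difference of their step-$j$ $Q$-functions is linear, and it is a nonzero multiple of $\Pr_{\pi'}[s_h=s\mid s_j,a_j]$. Hence $s\in\mathcal X_h$.

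(ii) Sum over states. A finite-dimensional function space is closed under pointwise limits. ∎

**Additional notations.** Let $D=\sum_kd^k$. We write $\theta_h^\pi(c)$ for the parameter of a linear $Q$-function and $L_h$ for the realized cost from step $h$. Also, $\phi_h(s,\pi)=\sum_a\pi_h(a|s)\phi_h(s,a)$ and $\rho(f)=\mathbb E_{s\sim\rho}f(s)$. The notation $\tilde O$ hides logarithmic factors.

The base policy $\pi^0$ plays a Kiefer–Wolfowitz design in every state. That is, with $\Phi_h(s)=\sum_a\pi^0_h(a|s)\phi_h(s,a)\phi_h(s,a)^\top$,

$$\phi_h(s,a)\phi_h(s,a)^\top\preceq n\,\Phi_h(s)\quad\text{for all }a.\tag{2}$$

**Simplifying assumptions.** We take $K\ge2$ and $D$ to be known. Restricting to the span of the features and applying John's theorem, we may assume without loss of generality that

$$\|\phi_h(s,a)\|_2\le1,\qquad\|\theta\|_2\le\sqrt n\,\|\phi_h^\top\theta\|_\infty\ \text{ for all }\theta.\tag{3}$$

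In particular, parameters are unique.

## 3 Exploration in $H$ Rounds

A *round* is a collection of episodes whose policies are chosen before any of their feedback is seen. Algorithm 1 takes inputs $\Lambda\ge n^2$ and $\delta\in(0,1)$. With $C$ a large absolute constant, set

$$\iota=C\log\frac{2nH\Lambda}{\delta},\quad\alpha=\frac1{400\sqrt nH^3\Lambda},\quad m=\Big\lceil\frac{n\iota}{\alpha^2}\Big\rceil,\quad B=4n^{3/2}H,\quad\kappa=\frac1{20H\Lambda}.$$

Let $\mathcal W\ni0$ be a $\kappa$-net of the ball of radius $\sqrt n$, of size at most $(3\sqrt n/\kappa)^n$. Define $\psi_h^\pi(s)=\phi_h(s,\pi)-\phi_h(s,\pi^0)$.

**Algorithm 1: Certified Exploration**

For $h=1,\dots,H$:

1. *Certify.* Call $\pi\in\Pi_1\times\dots\times\Pi_{h-1}$ *$h$-certified* if $\|\hat\mu_j^\pi\|_{\hat\Sigma_j^{-1}}\le B$ for all $j<h$. The policy $\pi^0$ always qualifies.
2. *Span.* Choose a set $\Psi_h$ of at most $nH$ such policies whose vectors $(1,\hat\mu^\pi_1,\dots,\hat\mu^\pi_{h-1})$ form a barycentric spanner of the vectors of all $h$-certified policies.
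3. *Collect.* Obtain $(H+2)m$ trajectories. Each follows a uniformly random member of $\Psi_h$ before step $h$, and $\pi^0$ from then on. Let $\rho_h$ be the law of $s_h$. Form disjoint batches of size $m$, indexed by $(h,l)$ for $l\in\{0,h,\dots,H+1\}$. Write $\hat{\mathbb E}_{h,l}$ for a batch average.
4. *Remove outliers.* Start with all states of batch $(h,0)$, and maintain $M=\frac1m\big(I+\sum_s\Phi_h(s)\big)$ over the remaining ones. While one of them has $\operatorname{tr}(M^{-1}\Phi_h(s))>\Lambda$, remove it. With the final $M$, set
$$\mathcal K_h=\{s:\operatorname{tr}(M^{-1}\Phi_h(s))\le\Lambda\},\quad x_h=\mathbb 1_{\mathcal K_h}\phi_h,\quad\hat\Sigma_h=\tfrac1mI+\hat{\mathbb E}_{h,h}[x_hx_h^\top].$$
5. *Define rules.* The set $\Pi_h$ has one decision rule for each $w\in\mathcal W$. It plays a maximizer of $\phi_h(s,\cdot)^\top w$ if $s\in\mathcal K_h$ and the largest and smallest of these values differ by more than $2\kappa$. Otherwise it follows $\pi^0$.
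6. *Estimate.* For $\pi\in\Pi_1\times\dots\times\Pi_h$, set
$$\hat\mu_h^\pi=\hat{\mathbb E}_{1,h}[\psi_h^\pi(s_h)]+\sum_{j<h}\hat{\mathbb E}_{j,h}\big[\psi_h^\pi(s_h)\,x_j^\top\big]\,\hat\Sigma_j^{-1}\hat\mu_j^\pi.\tag{4}$$

For stochastic costs, output the $(H+1)$-certified policy minimizing $\sum_j\langle\hat\mu_j^\pi,\hat\Sigma_j^{-1}\hat{\mathbb E}_{j,H+1}[x_jL_j]\rangle$.

**Theorem 3.1.** Let $\varepsilon=5n^2H^2\iota/\Lambda$. Algorithm 1 uses $H$ rounds and $H(H+2)m=\tilde O(n^6H^{12}/\varepsilon^2)$ trajectories. With probability at least $1-\delta$:

(a) For every step $h$, every policy $\pi$ and every $f:\mathcal S\to[0,1]$ vanishing outside $\mathcal X_h$,
$$\mathbb E_\pi f(s_h)\le nH\,\rho_h(f)+\varepsilon.$$

(b) If the cost functions are i.i.d. and their mean satisfies Assumption 2.1, then the output is $H\varepsilon$-optimal.

Part (a) uses no cost information. By Lemma 2.2, it covers the states where the action matters for all Linear-$Q$ costs at once. Under constant delay $d$, each round takes $d$ additional episodes. Part (b) then gives a $\zeta$-optimal policy after
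$$Hd+\tilde O(n^6H^{14}/\zeta^2)$$
episodes. With polynomially many samples, $\tilde\Omega(H)$ rounds are necessary even in tabular MDPs (Huang et al., 2022; Zhang et al., 2022).

*Proof sketch.* Recursion (4) can amplify errors exponentially, and the certificate discards the policies whose estimates blow up. For a certified policy and a realizable cost, the regression errors telescope. If a policy departs from $\pi^0$ only on linear states, then every direction of its features is itself a realizable cost. This lets us prove by induction that all such policies are certified. See Appendix A.

## 4 Delay-Adapted Policy Optimization without a Simulator

Given the cover, we run exponential weights in every state. DAPO multiplies its estimate by a ratio of action probabilities at one state. We use the ratio of the entire continuation, capped at 2. An old episode then estimates the $Q$-function of the *current* policy, which is what gives the factor $H^{3/2}$.

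Set $\Lambda=K^{1/3}/H^2$, $\delta=1/(400K)$, $q=\log(1/\delta)$, and

$$\gamma=\frac1{H\Lambda},\qquad\eta=\min\Big\{\frac1m,\sqrt{\frac{\log A}{qHD}}\Big\},\qquad\beta=\frac1{24q\eta H}.$$

If $\Lambda<n^2$, then $HK\le n^2H^3K^{2/3}$ and any learner satisfies Theorem 4.1. We therefore assume $\Lambda\ge n^2$, which also gives $\delta\le\alpha$.

**Algorithm 2: Delay-Adapted PO with a Certified Cover**

1. Run Algorithm 1, continuing each round until $(H+2)m$ of its episodes have returned. Ignore its other episodes.
2. After $t-1$ updates, the current policy is
$$\nu_h^t(a|s)\propto\exp\Big(-\eta\,x_h(s,a)^\top\textstyle\sum_{i<t}\hat\theta_h^i\Big).$$
3. In each episode, for each $h$, with probability $\gamma$ *probe step $h$*: follow a random member of $\Psi_h$ before step $h$, $\pi^0$ at step $h$, and the current policy afterwards. With the remaining probability, play the current policy.
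4. Process feedback in order of arrival, breaking ties by episode index. Suppose the $t$-th processed episode began when the current policy was $\nu^{t-\tau_t}$. If $\tau_t>\beta$, *discard* it and set $\hat\theta^t=0$. Otherwise set
$$\hat\theta_h^t=\frac{\mathbb 1\{\text{step }h\text{ was probed}\}}{\gamma}\,\hat\Sigma_h^{-1}x_h(s_h,a_h)\,L_h\cdot\min\Big\{2,\prod_{l>h}\frac{\nu_l^t(a_l|s_l)}{\nu_l^{t-\tau_t}(a_l|s_l)}\Big\}.$$

**Theorem 4.1.** Under Assumption 2.1, for arbitrary delays, Algorithm 2 guarantees
$$\mathbb E[R_K]\le O\big(H^{3/2}\sqrt{D\log A\log K}\big)+\tilde O\big(n^2H^6K^{2/3}\big).$$

The delay term does not depend on $n$, even logarithmically. There is also no term in the maximal delay.

*Proof sketch.* Waiting for $H$ rounds takes at most $\sqrt{2HD}$ extra episodes. Afterwards, the regret splits into the regret of the undelayed policies $\nu^t$ and the drift from $\nu^{t-\tau_t}$ to $\nu^t$. Up to noise, each update follows the current policy's advantage function. It therefore moves the law of the whole trajectory by only $O(\eta H)$. This bounds the drift by $O(\eta H^2D)$ and makes the cap almost never active. The cover controls the noise. See Appendix B.

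**Theorem 4.2.** Let $u=\lceil\log_2(2K)\rceil$, $H\ge2u$ and $H\le D\le K^2/H$. For every learner there are a Linear-$Q$ MDP with $n=4$ and $A=2$, a fixed cost function, and delays of total at most $D$ such that
$$\mathbb E[R_K]\ge\tfrac1{16}H^{3/2}\sqrt{D/u}.$$

Consequently, for $n\ge4$, $H\ge2u$ and $n^4H^9K^{4/3}\le D\le K^2/H$, the minimax regret is $\tilde\Theta(H^{3/2}\sqrt D)$. Here the worst case is over delay sequences of total at most $D$. The lower bound uses the fact that trajectories are delayed.

## 5 Future Work

We do not know whether a $\sqrt K$ term and a dimension-free delay term can be achieved together without a simulator. It is also open whether the spanner of the certified policies can be found in polynomial time. Finally, our analysis uses exact realizability, and a version that tolerates misspecification would need a quantitative notion of linear states.

## Appendix A: Exploration in $H$ Rounds

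A *task of level $h\le H+1$* is a bounded cost $c$ such that, for every policy:

- all $Q$-values lie in $[-1,1]$;
- the $Q$-functions are linear at steps $j<h$;
- the $Q$-functions do not depend on the action at steps $j\ge h$.

By Lemma 2.2, any $f:\mathcal S\to[-1,1]$ vanishing outside $\mathcal X_h$ is a task of level $h$. If $c$ is a Linear-$Q$ cost, then $\pm c/H$ are tasks of level $H+1$. For a multiple $c$ of a level-$h$ task, define the *prediction*

$$\mathsf P^\pi(c)=V^{\pi^0}(c)+\sum_{j<h}\langle\hat\mu_j^\pi,\theta_j^{\pi^0}(c)\rangle.$$

A policy is *restricted* if it equals $\pi^0$ outside the sets $\mathcal K_h$. A policy in $\Pi_1\times\dots\times\Pi_H$ is *faithful* if it also equals $\pi^0$ outside the sets $\mathcal X_h$. Put $\varepsilon_1=10H^2B\alpha=n/(10\Lambda)$.

### A.1 The good event

Let $\mathbb E_j$ denote expectation over a trajectory of round $j$, and let $\Sigma_j=\frac1mI+\mathbb E_j[x_jx_j^\top]$.

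**Lemma A.1.** With probability at least $1-\delta$, the following hold for all $j$.

**(E1)** $\rho_j(\mathcal S\setminus\mathcal K_j)\le n\iota/\Lambda$, and $\operatorname{tr}(\Sigma_j^{-1}\Phi_j(s))\le2\Lambda$ on $\mathcal K_j$.

**(E2)** $\hat\Sigma_j\succeq\Sigma_j/2$, and $\|(\hat\Sigma_j-\mathbb E_j[x_jx_j^\top])\theta\|_{\Sigma_j^{-1}}\le2\alpha\|\phi_j^\top\theta\|_\infty$ for all $\theta$.

**(E3)** For every $l>j$, every rule in $\Pi_l$ and every function $g=v^\top\psi_l^\pi$,
$$\|(\hat{\mathbb E}_{j,l}-\mathbb E_j)[x_j\,g(s_l)]\|_{\Sigma_j^{-1}}\le\alpha\|g\|_\infty,\qquad|(\hat{\mathbb E}_{1,l}-\mathbb E_1)g(s_l)|\le\alpha\|g\|_\infty.$$
For i.i.d. costs, also $\|(\hat{\mathbb E}_{j,H+1}-\mathbb E_j)[x_jL_j]\|_{\Sigma_j^{-1}}\le H\alpha$.

*Proof.* For $l=1,2,\dots$, reveal batch $(l,0)$ and then the batches $(j,l)$ with $j\le l$. Both $\Psi_l$ and $\Pi_l$ are determined before the latter batches are revealed. So each batch, when revealed, is an i.i.d. sample from its round, and the functions evaluated on the batches $(j,l)$ are already fixed.

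*(E1).* By concavity, each removal lowers $\log\det M$ by more than $\Lambda/m$. The total decrease is at most $n\log(1+m)$. Hence the removed fraction is at most $n\log(1+m)/\Lambda$. All remaining states lie in $\mathcal K_j$, so $M\preceq\frac1mI+\hat{\mathbb E}_{j,0}[\mathbb 1_{\mathcal K_j}\Phi_j]$.

Intersections of two halfspaces in the variable $\Phi_j(s)$ have VC dimension $O(n^2)$. With probability $1-\delta/(2H)$, their empirical and true probabilities therefore differ by at most $1/(2\Lambda)$. This gives the first claim.

If $v^\top Mv=1$, then $v^\top\Phi_jv\le\Lambda$ on $\mathcal K_j$. Integrating over level sets, the empirical and true means of $\mathbb 1_{\mathcal K_j}v^\top\Phi_jv$ differ by at most $1/2$. Thus $\Sigma_j\succeq M/2$, which gives the second claim.

*(E2) and (E3).* By (2) and (E1), if $\|v\|_{\Sigma_j}\le1$ then $U=x_j^\top v$ satisfies $\mathbb E_jU^2\le1$ and $|U|\le\sqrt{2n\Lambda}$. Let $Y$ range over the sup-norm unit ball of a fixed function space of dimension at most $n$. For one pair, Bernstein's inequality gives
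$$\Pr\big[|(\hat{\mathbb E}-\mathbb E_j)UY|>\alpha/2\big]\le2e^{-m\alpha^2/12}.$$
Take $1/4$-nets of both unit balls, each of size at most $9^n$. By bilinearity, the deviation is at most $\alpha$ for all pairs, except with probability $2\cdot81^ne^{-n\iota/12}$. The same holds with $U=1$.

Apply this to the spaces $\{v^\top\psi_l^\pi\}$, $\{x_j^\top\theta\}$ and the span of $L_j$. There are $O(H^2|\mathcal W|)$ applications, so the total failure probability is at most $\delta/2$. We obtain (E3) and
$$\|(\hat\Sigma_j-\Sigma_j)\theta\|_{\Sigma_j^{-1}}\le\alpha\|x_j^\top\theta\|_\infty.$$
The right side is at most $\alpha\sqrt{2n\Lambda}\|\theta\|_{\Sigma_j}\le\frac12\|\theta\|_{\Sigma_j}$, so $\hat\Sigma_j\succeq\Sigma_j/2$. Finally, (3) gives $\|\theta/m\|_{\Sigma_j^{-1}}\le\|\theta\|_2/\sqrt m\le\alpha\|\phi_j^\top\theta\|_\infty$. ∎

The rest of Appendix A assumes this event. Let $Y$ be a target from (E3), scaled to be bounded by 1, with $\mathbb E_j[Y\mid s_j,a_j]=\phi_j^\top\theta$ and $\|\phi_j^\top\theta\|_\infty\le1$. Then (E2) and (E3) give

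$$\|\hat\Sigma_j^{-1}\hat{\mathbb E}[x_jY]-\theta\|_{\hat\Sigma_j}\le\sqrt2\,(\alpha+2\alpha)\le5\alpha.\tag{5}$$

### A.2 Proof of the main theorem

*Proof of Theorem 3.1.* Let $f$ be as in (a), and let $\bar\pi$ be restricted. Lemma A.5 gives a faithful $\hat\pi$ with $V^{\bar\pi}(f)\le V^{\hat\pi}(f)+4H\kappa$. It is certified by Lemma A.4. Hence Lemma A.3 gives

$$V^{\bar\pi}(f)\le nH\rho_h(f)+2nH\varepsilon_1+4H\kappa\le nH\rho_h(f)+n^2H/\Lambda.\tag{6}$$

Together with (E1), this shows that $\Pr_{\bar\pi}[s_h\in\mathcal X_h\setminus\mathcal K_h]\le2n^2H\iota/\Lambda$.

Now let $\pi$ be arbitrary. Let $\bar\pi$ be the restricted policy that agrees with $\pi$ on the sets $\mathcal K_h$. For any task $c$, apply (1) with $\pi'=\bar\pi$. By Lemma 2.2, only states in $\mathcal X_h\setminus\mathcal K_h$ contribute, and each contributes at most 2. So

$$|V^\pi(c)-V^{\bar\pi}(c)|\le4n^2H^2\iota/\Lambda.\tag{7}$$

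Equations (6) and (7) prove (a).

For (b), let $c$ be the mean cost. By (5) and Lemma A.3, the objective of every $(H+1)$-certified $\pi$ is within $5H^2B\alpha+H\varepsilon_1=\frac32H\varepsilon_1$ of $V^\pi(c)-V^{\pi^0}(c)$. Apply (7) and Lemmas A.4 and A.5 to $-c/H$. They show that some certified policy is within $H(4H\kappa+4n^2H^2\iota/\Lambda)$ of optimal. The output loses at most $3H\varepsilon_1$ more, for a total of at most $H\varepsilon$. ∎

### A.3 Bound on the prediction error

**Lemma A.2.** Let $\pi\in\Pi_1\times\dots\times\Pi_l$ be $l$-certified, and suppose $g=v^\top\psi_l^\pi$ vanishes outside $\mathcal X_l$. Then
$$|\langle\hat\mu_l^\pi,v\rangle-\mathsf P^\pi(g)|\le\frac{\varepsilon_1}{2H}\|g\|_\infty.$$

*Proof.* By (4),
$$\langle\hat\mu_l^\pi,v\rangle=\hat{\mathbb E}_{1,l}[g]+\sum_{j<l}\big\langle\hat\mu_j^\pi,\hat\Sigma_j^{-1}\hat{\mathbb E}_{j,l}[x_jg]\big\rangle.$$
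Round $j$ follows $\pi^0$ from step $j$. Hence $\mathbb E_1[g]=V^{\pi^0}(g)$, and Lemma 2.2(ii) gives $\mathbb E_j[g\mid s_j,a_j]=\phi_j^\top\theta_j^{\pi^0}(g)$. By (E3), (5) and the certificate, the error is at most $(\alpha+5(l-1)B\alpha)\|g\|_\infty\le5HB\alpha\|g\|_\infty$. ∎

**Lemma A.3.** Let $\pi$ be $h$-certified.

(i) For every task $c$ of level $h$, $|V^\pi(c)-\mathsf P^\pi(c)|\le\varepsilon_1$.

(ii) If $h\le H$ and $f$ is bounded and vanishes outside $\mathcal X_h$, then $\mathsf P^\pi(f)\le nH\big(\rho_h(|f|)+\varepsilon_1\|f\|_\infty\big)$.

*Proof.* (i) For $l<h$, let $w_l=\theta_l^\pi(c)$ and $g_l=w_l^\top\psi_l^\pi$. Then $|g_l|\le2$, and $g_l$ vanishes outside $\mathcal X_l$ by Lemma 2.2(i). The two forms of (1) give
$$V^\pi(c)-V^{\pi^0}(c)=\sum_{l<h}V^{\pi^0}(g_l),\qquad w_j-\theta_j^{\pi^0}(c)=\sum_{j<l<h}\theta_j^{\pi^0}(g_l).$$
Summing the definitions of $\mathsf P^\pi(g_l)$ and substituting these identities yields
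$$V^\pi(c)-\mathsf P^\pi(c)=\sum_{l<h}\big(\mathsf P^\pi(g_l)-\langle\hat\mu_l^\pi,w_l\rangle\big).$$
By Lemma A.2, each term is at most $\varepsilon_1/H$ in absolute value.

(ii) The prediction is linear in $(1,\hat\mu_1^\pi,\dots,\hat\mu_{h-1}^\pi)$. The spanner property therefore gives $\mathsf P^\pi(f)\le\sum_{\pi'\in\Psi_h}|\mathsf P^{\pi'}(f)|$. Apply (i) to each $\pi'$. ∎

### A.4 Faithful policies

**Lemma A.4.** Every faithful policy is $(H+1)$-certified.

*Proof.* Every policy is 1-certified. Suppose the faithful policy $\pi$ is $h$-certified, and let $\|v\|_{\hat\Sigma_h}\le1$. Then $\|v\|^2_{\Sigma_h}\le2$.

The function $g=v^\top\psi_h^\pi$ vanishes outside $\mathcal X_h\cap\mathcal K_h$, whatever the direction $v$. By (2), $|g(s)|\le2\sqrt{n\,v^\top\Phi_h(s)v}$. Hence $\rho_h(|g|)\le2\sqrt{2n}$, and (E1) gives $\|g\|_\infty\le4\sqrt{n\Lambda}$. Since $\varepsilon_1\sqrt\Lambda\le1/10$, Lemmas A.2 and A.3(ii) give
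$$\langle\hat\mu_h^\pi,v\rangle\le nH\big(2\sqrt{2n}+8\varepsilon_1\sqrt{n\Lambda}\big)\le4n^{3/2}H=B.$$
Taking the supremum over $v$ shows that $\pi$ is $(h+1)$-certified. ∎

**Lemma A.5.** For every task $c$ there is a faithful $\hat\pi$ with $V^{\bar\pi}(c)\le V^{\hat\pi}(c)+4H\kappa$ for all restricted $\bar\pi$.

*Proof.* Let $h$ be the level of $c$. Use $\pi^0$ at steps $j\ge h$, and define the other rules backwards. The vector $\theta_j^{\hat\pi}(c)$ depends only on later rules and has norm at most $\sqrt n$. At step $j$, use the rule of its nearest point $w\in\mathcal W$.

Outside $\mathcal X_j$, the true $Q$-values are constant in the action. The values $\phi_j^\top w$ then differ by at most $2\kappa$, so the rule follows $\pi^0$. Thus $\hat\pi$ is faithful.

On $\mathcal K_j$, the rule attains the largest $Q^{\hat\pi}_j$-value up to $4\kappa$. Outside $\mathcal K_j$ it agrees with $\bar\pi$. The claim follows from (1) with $\pi=\hat\pi$ and $\pi'=\bar\pi$. ∎

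## Appendix B: Delay-Adapted Policy Optimization

The delays are oblivious, so the trajectories used in each exploration round are i.i.d. and Appendix A applies. Except in Section B.2, we condition on an exploration outcome in its good event.

Index the remaining episodes by processing order $t$, including those that return after episode $K$. They can be generated in this order, since each uses a policy determined by earlier updates. Let $\mathbb E^t$ condition on the first $t-1$ of them. Let $c^{(t)}$ be the cost function of the $t$-th episode, or zero if it is discarded. Define

$$\theta_h^t=\theta_h^{\nu^t}(c^{(t)}),\qquad b_h^t=\mathbb E^t\hat\theta_h^t-\theta_h^t,\qquad\xi_h^t=\hat\theta_h^t-\mathbb E^t\hat\theta_h^t.$$

These vectors are measured in the norm $\|\cdot\|=\|\cdot\|_{\hat\Sigma_h}$. Let $\ell_h(s)=\max_a\|x_h(s,a)\|_{\hat\Sigma_h^{-1}}$. By (2), (E1) and (E2), $\ell_h^2\le4n\Lambda$ and $\rho_h(\ell_h^2)\le2n^2$. Theorem 3.1(a) then gives, for every policy $\pi$,

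$$\mathbb E_\pi[\mathbb 1_{\mathcal X_h}\ell_h^2]\le2n^3H+4n\Lambda\varepsilon\le22n^3H^2\iota=:\Gamma^2.\tag{8}$$

From the definition of the estimator,

$$\|\hat\theta_h^t\|\le4H\sqrt{n\Lambda}/\gamma,\qquad\mathbb E^t\|\hat\theta_h^t\|^2\le8nH^2/\gamma=:\sigma^2.\tag{9}$$

Finally, $\sum_t\tau_t\le D$. Indeed, $\tau_t$ counts the episodes processed while the $t$-th is pending. A pair of episodes is counted at most once, and only if their intervals $[k,k+d^k]$ intersect. There are at most $D$ such pairs.

### B.1 The good event

Let $\mathcal G$ be the event that, for every $h$ and every window of at most $\beta$ consecutive updates,
$$\Big\|\sum_i\xi_h^i\Big\|\le\Xi:=4H\sqrt{n\beta\iota/\gamma}+6H\sqrt{n\Lambda}\,\iota/\gamma.$$
By (9), Pinelis' inequality and a union bound, $\Pr[\mathcal G]\ge1-\delta$.

Put $y=\eta Hn^2\Lambda\iota/\gamma$. Since $\eta\le1/m$, we have $y\le(400H^2)^{-2}$. Also $\eta H\beta\le1/100$. Therefore

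$$2\eta\sqrt{n\Lambda}\,(\Xi+5H\alpha\beta)\le0.8\sqrt y+12y+0.1\alpha\sqrt{n\Lambda}\le\frac1{24H^2}=:\varepsilon_0.\tag{10}$$

Note also that $\eta H\le\varepsilon_0$. The next lemma is deterministic.

**Lemma B.1.** Let $\nu_0,\dots,\nu_N$ be softmax policies with logits $z_0,\dots,z_N$, where $N\le\beta$. Let $c_0,\dots,c_{N-1}$ be costs in $[0,1]$. Define
$$\bar z_i=z_0-\eta\sum_{j<i}\mathbb 1_{\mathcal K}\,Q^{\nu_j}(\cdot\,;c_j),$$
and let $\bar\nu$ have logits $\bar z_N$. If $\|z_i-\bar z_i\|_\infty\le\varepsilon_0$ for all $i$, then:

(i) $|V^{\bar\nu}(c)-V^{\nu_0}(c)|\le2\eta H^2N$ for every cost $c$ in $[0,1]$.

(ii) From any $(h,s,a)$, the likelihood ratio of the continuation under $\nu_N$ to that under $\nu_0$ exceeds 2 with $\nu_N$-probability at most $e^{-q}$.

*Proof.* Fix a starting point. Along a path of logits $z(\omega)$, let $\pi_\omega$ be the policy and $P_\omega$ the law of the continuation. Its score is
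$$S_\omega=\frac{d}{d\omega}\log P_\omega=\sum_l\big(\dot z_l(s_l,a_l)-\mathbb E_{a\sim\pi_\omega}\dot z_l(s_l,a)\big).$$
For $p\ge2$, Minkowski's inequality bounds the distance $\Delta_p(P,P')=\|P^{1/p}-P'^{1/p}\|_p$ between the endpoints by $\frac1p\int\|S_\omega\|_{L^p(P_\omega)}\,d\omega$.

Take the segment from $\bar z_i$ to $\bar z_{i+1}$. Its logits are within $2\varepsilon_0$ of $z_i$. Softmax is 1-Lipschitz from $\ell_\infty$ to $\ell_1$, so (1) gives $\|Q^{\nu_i}(c_i)-Q^{\pi_\omega}(c_i)\|_\infty\le1$. Hence $-S_\omega/\eta$ differs by at most $2H$ from
$$\sum_l\mathbb 1_{\mathcal K_l}(s_l)\big(Q_l^{\pi_\omega}(s_l,a_l;c_i)-\mathbb E_{a\sim\pi_\omega}Q_l^{\pi_\omega}(s_l,a;c_i)\big).$$
Reveal states and actions one at a time. This sum is then a transform, with predictable multipliers in $\{0,1\}$, of the Doob martingale of the total cost. By Burkholder's inequality, its $L^p$ norm is at most $(p-1)H$.

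Each segment therefore has $\Delta_p$-length at most $2\eta H$. Total variation distance is at most $\Delta_2$, which proves (i).

For (ii), append the segment from $\bar z_N$ to $z_N$, on which $|S_\omega|\le2H\varepsilon_0$. Let $P$ and $P'$ be the laws under $\nu_0$ and $\nu_N$. Then
$$2q\,\Delta_q(P,P')\le4q\eta HN+4H\varepsilon_0\le1/3.$$
Where $P'>2P$, we have $P'^{1/q}-P^{1/q}\ge(1-2^{-1/q})P'^{1/q}\ge P'^{1/q}/(2q)$. So this event has $P'$-probability at most $(2q\Delta_q)^q\le e^{-q}$. ∎

**Lemma B.2.** On $\mathcal G$, $\|b_h^t\|\le5H\alpha$ for all $t,h$, and Lemma B.1 applies to $\nu^{t-\tau_t},\dots,\nu^t$ for every undiscarded $t$. Moreover, $\mathbb E\|b_h^t\|\le7H\alpha$.

*Proof.* Discarded episodes have $b_h^t=0$. For the others, let $\epsilon_t$ be the supremum over $(h,s,a)$ of the $\nu^t$-probability that the cap is active.

In a probe of step $h$, the weighted cost has conditional mean $\phi_h^\top\theta_h^t-e(s_h,a_h)$, where $0\le e\le H\epsilon_t$. Thus
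$$\hat\Sigma_hb_h^t=(\mathbb E_h[x_hx_h^\top]-\hat\Sigma_h)\theta_h^t-\mathbb E_h[x_he].$$
By (E2) and Cauchy–Schwarz, $\|b_h^t\|\le\sqrt2H(2\alpha+\epsilon_t)$. This is always at most $2H$.

On $\mathcal G$, we induct on $t$. The logit errors in Lemma B.1 are $-\eta x_h^\top\sum_i(b_h^i+\xi_h^i)$, over windows of at most $\beta$ earlier updates. By the induction hypothesis and (10), they are at most $\varepsilon_0$. Hence $\epsilon_t\le e^{-q}\le\alpha$, which gives $\|b_h^t\|\le5H\alpha$.

The last claim follows from $\Pr[\mathcal G^c]\le\delta\le\alpha$. ∎

### B.2 Proof of the main theorem

*Proof of Theorem 4.1.* Suppose exploration round $h$ plays $(H+2)m+e_h$ episodes, with $e_h>0$. When its last episode starts, at least $e_h$ of its earlier episodes are pending. Their delays sum to at least $1+\dots+e_h\ge e_h^2/2$. So $\sum_he_h\le\sqrt{2HD}$, and exploration costs at most $H^2(H+2)m+H\sqrt{2HD}$. This holds whether or not it finishes by episode $K$.

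Failure of the event in Lemma A.1 costs at most $HK\delta$ in expectation. Probes cost at most $H^2\gamma K$. At most $D/\beta$ episodes are discarded, and they cost at most $24q\eta H^2D$. The remaining regret is

$$\underbrace{\sum_t\big(V^{\nu^t}(c^{(t)})-V^{\pi^*}(c^{(t)})\big)}_{\rm Reg}+\underbrace{\sum_t\big(V^{\nu^{t-\tau_t}}(c^{(t)})-V^{\nu^t}(c^{(t)})\big)}_{\rm Drift}.$$

Lemmas B.3 and B.4 therefore give
$$\mathbb E[R_K]=O\Big(H^{3/2}\sqrt D+\frac{H\log A}\eta+q\eta H^2D+H^3m+H^2\varepsilon K\Big).$$
By the choice of $\eta$, the first three terms are $O(H^{3/2}\sqrt{qD\log A}+Hm\log A)$. Finally, $m=\tilde O(n^2H^2K^{2/3})$ and $\varepsilon=\tilde O(n^2H^4K^{-1/3})$. ∎

### B.3 Bound on Reg

We use two consequences of the parameter choices:

$$\eta H^2\Gamma^2\sigma^2\le n^2H/\Lambda,\qquad H^2\Gamma\alpha\le n\sqrt\iota/(80\Lambda).\tag{11}$$

**Lemma B.3.** $\mathbb E[{\rm Reg}]\le H\log A/\eta+3H^2\varepsilon K$.

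*Proof.* By (1) and Lemma 2.2(i),
$${\rm Reg}=\sum_h\mathbb E_{\pi^*}\Big[\mathbb 1_{\mathcal X_h}(s_h)\sum_t\big\langle\nu_h^t(\cdot|s_h)-\pi_h^*(\cdot|s_h),\,\phi_h(s_h,\cdot)^\top\theta_h^t\big\rangle\Big].$$
By Theorem 3.1(a) and (E1), $\pi^*$ visits $\mathcal X_h\setminus\mathcal K_h$ with probability at most $2\varepsilon$. These states contribute at most $2H^2\varepsilon K$.

For $s\in\mathcal K_h$, substitute $\theta_h^t=\hat\theta_h^t-b_h^t-\xi_h^t$. The terms with $\xi_h^t$ have mean zero. By the exponential weights bound, (9) and Lemma B.2, the inner sum has expectation at most
$$\frac{\log A}\eta+\frac\eta2K\sigma^2\ell_h(s)^2+14KH\alpha\,\ell_h(s).$$
Apply (8), sum over $h$, and use (11). ∎

### B.4 Bound on Drift

**Lemma B.4.** $\mathbb E[{\rm Drift}]\le3\eta H^2D+\varepsilon K$.

*Proof.* Fix an undiscarded $t$ and work on $\mathcal G$. Let $\bar\nu$ be the policy that Lemma B.1 associates with $\nu^{t-\tau_t},\dots,\nu^t$. Then $V^{\nu^{t-\tau_t}}-V^{\bar\nu}\le2\eta H^2\tau_t$.

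Compare $\bar\nu$ with $\nu^t$ using (1). Only linear states contribute. The Lipschitz property of softmax and (8) give
$$V^{\bar\nu}-V^{\nu^t}\le\eta H\Gamma\sum_h\Big\|\sum_{i=t-\tau_t}^{t-1}(b_h^i+\xi_h^i)\Big\|.$$
The biases sum to at most $5H\alpha\tau_t$ in norm, and $\eta H\tau_t\le1$. Martingale increments are orthogonal, so $\mathbb E\|\sum_i\xi_h^i\|\le\sigma\sqrt{\tau_t}$. Also, $\Gamma\sigma\sqrt{\tau_t}\le\tau_t+\Gamma^2\sigma^2$.

Outside $\mathcal G$, the drift of an episode is at most $H$. Its expected drift is therefore at most
$$3\eta H^2\tau_t+5H^2\Gamma\alpha+\eta H^2\Gamma^2\sigma^2+H\delta.$$
Sum over $t$ and use (11). ∎

## Appendix C: Lower Bound

*Proof of Theorem 4.2.* Let $J=\lfloor H/(2u)\rfloor\ge H/(4u)$ and $d=\lfloor\sqrt{D/J}\rfloor\ge1$. Then $Jd\le K$. Divide the first $Jd$ episodes into $J$ blocks of length $d$, and return each block's feedback at its end. Later episodes have no delay. The total delay is at most $Jd^2\le D$.

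There are two states, good and bad, and episodes start in good. Draw uniformly random actions $a^*_1,\dots,a^*_{Ju}$. At step $h\le Ju$, playing $a_h^*$ in good preserves the state, and the other action leads to bad. All other transitions preserve the state. The cost is 1 in bad at steps $h>Ju$, and 0 otherwise. One-hot features give $n=4$, and the optimal value is 0.

Fix all of the learner's randomness, so that its policies are deterministic. Consider a modified run in which episodes of block $i$ are always sent to bad at step $iu$. In that run, the policies of block $i$ depend only on $a_1^*,\dots,a^*_{(i-1)u}$. Each therefore matches the next $u$ secret actions with probability $2^{-u}$.

With probability at least $1-K2^{-u}\ge1/2$, no such match occurs. The real and modified runs then coincide, and each of the first $Jd$ episodes costs at least $H/2$. Hence
$$\mathbb E[R_K]\ge\frac{HJd}4\ge\frac{H\sqrt{JD}}8\ge\frac{H^{3/2}}{16}\sqrt{\frac Du}.$$
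Some fixed secret sequence attains this average. ∎

## Appendix D: Auxiliary Lemmas

We use the following standard results.

**Barycentric spanners** (Awerbuch and Kleinberg, 2008). A finite set of vectors of rank $r$ contains $r$ vectors such that every member is a combination of them with coefficients in $[-1,1]$.

**VC inequality.** For a class of VC dimension $v$ and $m$ i.i.d. samples, with probability $1-\delta$ all empirical frequencies are within $O(\sqrt{(v+\log(1/\delta))/m})$ of the true probabilities.

**Pinelis' inequality** (Pinelis, 1994). Suppose a martingale in a Hilbert space starts at zero, has increments of norm at most $a$, and has conditional second moments summing to at most $v$. Then its norm exceeds $\sqrt{2vx}+2ax/3$ with probability at most $2e^{-x}$.

**Burkholder's inequality** (Burkholder, 1984). For $p\ge2$, multiplying the increments of a real martingale by predictable numbers in $[-1,1]$ increases its $L^p$ norm by a factor of at most $p-1$.

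**Exponential weights.** On $A$ actions with arbitrary real loss vectors $l_t$, exponential weights with rate $\eta$ has regret at most $\frac{\log A}\eta+\frac\eta2\sum_t\|l_t\|_\infty^2$.
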